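# Only Potential Boosters

Claude

*Autonomous unpublished manuscript*

## Abstract

Many boosting algorithms can be read as gradient descent on a potential function of the margins. Duffy and Helmbold asked which potentials give boosters. They left aside algorithms that have no potential, and potentials that change with time. This paper treats both. The first main result is that the gradient descent reading is forced: if a smooth rule computes its weights from the margins and boosts with small steps, then it is gradient descent on some potential. The second is an exact formula, in the limit of small edges, for the worst-case training error and iteration count of a time-varying potential, convex or not. Both quantities are read off a scalar differential equation. We apply these results to variants of AdaBoost, LogitBoost and DOOM II, and to boost-by-majority.

## 1 Introduction

Schapire [1] showed that a learner with a small advantage over guessing can be made arbitrarily accurate. AdaBoost [2] does this by repeatedly reweighting a sample and taking a vote of the hypotheses returned. Its weights turned out to be the negative gradient of an exponential potential [3, 4, 5], and many later algorithms were obtained by substituting other potentials.

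Duffy and Helmbold [6] asked when such a substitution preserves the ability to boost. They gave sufficient conditions for success and for failure, and they found that sigmoidal potentials fail. Their analysis assumes that the algorithm descends a potential, and that this potential stays fixed. As they point out, the second assumption matters: Freund's algorithms [7, 8] succeed with a sigmoid that moves. Interest in such potentials grew when Long and Servedio [9] showed that label noise defeats the convex ones.

Later work gives convergence rates for fixed convex potentials [10] and sufficient conditions for very general fixed losses [11]. The theory of drifting games [12, 13, 14] constructs good time-varying potentials and proves lower bounds that apply to all algorithms at once. It does not determine how a given potential performs, or whether a booster needs a potential at all.

Our answers to these two questions rest on one phenomenon. When the required edge is small, the weak learner can rearrange the margins almost freely, and only the value of a potential restrains it. If the weights are not a gradient, it can lead the margins around a closed loop forever (Theorem 1). If they are the gradient of a time-varying potential, it can move between any two margin distributions with the same total potential. The worst case is then governed by a single number, whose evolution we determine (Theorem 2).

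The closest earlier results to Theorem 1 come from on-line learning. Hart and Mas-Colell [15] use integrability of the weights as one of several sufficient conditions for approachability, and show by example that it cannot be omitted. Gofer and Mansour [16] characterize the algorithms with nonnegative regret as gradients of concave potentials. Our proof adapts Carathéodory's derivation of entropy from the inaccessibility of states [17]. The scaling and the differential operator in Theorem 2 are those of Freund [8] and Freund and Opper [13]. The new part is an adversary that matches the upper bound for each potential.

Theorem 1 concerns a fixed edge and an unlimited number of iterations. Theorem 2 concerns edges $r\to0$ and runs of $O(1/r^2)$ iterations, which is the order that boosting requires in general [7].

## 2 PAC Boosting

We study the error on the sample. Upper bounds on it give PAC bounds in the usual way [2]. As in [6], the negative results come from an adversary that keeps a constant fraction of the sample misclassified. The instances are distinct, and a weak hypothesis may label them arbitrarily.

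**Definition 1** *The edge of a $\pm1$ valued hypothesis $h$ under a distribution $D$ on the sample is $\sum_iD(i)y_ih(x_i)$. A weak learner with edge $r$ is any strategy that answers each distribution with a hypothesis of edge at least $r$.*

Our notation is as follows.

- The sample is $(x_1,y_1),\dots,(x_m,y_m)$, and $\mathbf E_S$ is the average over it.
- Iteration $t$ produces a hypothesis $h_t$ and a step $\alpha_t>0$.
- $u_{i,t}=y_i\sum_{t'\le t}\alpha_{t'}h_{t'}(x_i)$ is the margin of example $i$, and $\mu_t$ is the empirical distribution of the margins.
- The *error* after $t$ iterations is $\mu_t(-\infty,0]$.
- $\mathbf 1$ is the all-ones vector. All distributions on the real line have finite support.

## 3 Leveraging Learners by Reweighting

We consider two classes of algorithms. In the first, the weight of an example may depend on all of the margins.

**Definition 2** *A rule is a positive function $w(u,\mu)$. It gives example $i$ a probability proportional to $w(u_{i,t},\mu_t)$. For $v\in\mathbb R^n$, let $D(v)$ be the distribution that it assigns to $n$ examples with margins $v$. The rule is smooth if $D$ is $C^1$ for every $n$ and, on each bounded range of margins, $\ln w$ is Lipschitz in $u$ and in $\mu$ (for the earth mover's distance).*

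**Definition 3** *A rule is a gradient rule if for every $n$ there is a $C^1$ function $\Phi$ on $\mathbb R^n$ such that $-\nabla\Phi(v)$ is a positive multiple of $D(v)$ whenever $\Phi(v)\le\Phi(0)$.*

The condition is imposed only where $\Phi(v)\le\Phi(0)$ because descent from the origin stays in that set.

In the second class, the potential is a sum over the examples but changes with a time parameter $\tau\in[0,H)$, where $H\le\infty$. The steps are chosen from intervals $I(\tau)=[a_-(\tau),a_+(\tau)]$ with positive $C^1$ endpoints. Given a function $p(\tau,u)$, put

$$w=-\partial_up,\qquad q_a=\partial_\tau p+a\,\partial_up+\tfrac12a^2\partial_u^2p .$$

**Definition 4** *A dynamic potential is a $C^3$ function $p$ with $w>0$ such that each $p(\tau,\cdot)$ has range $(0,P)$, where $P$ is $1$ or $\infty$. On compact time intervals we require that $q_a\le C(1+p)$ for $a\in I(\tau)$, and that the partial derivatives of order at most three are $O((1+p)^{1+\eta})$ for every $\eta>0$.*

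The choice of range is a normalization, since an increasing affine change of $p(\tau,\cdot)$ does not affect the algorithm.

For edge $r$, the algorithm runs on the clock $\tau_t=tr^2$. In iteration $t+1$ it weights example $i$ by $w(\tau_t,u_{i,t})$. It then chooses $\alpha_{t+1}\in rI(\tau_t)$ to minimize $\Phi_{t+1}$, where

$$\Phi_t=\mathbf E_S\,p(\tau_t,u_{i,t}).$$

This is a line search when $a_-<a_+$, and a fixed schedule of steps when $a_-=a_+$. The sample size may be any function of $r$ with $r^{-2}\le m\le\mathrm{poly}(1/r)$.

## 4 Rules that Don't Boost

This section shows that a rule without a potential can be stalled forever, and then gives two examples.

**Theorem 1** *Suppose that a smooth rule is not a gradient rule. Then there are $r,\epsilon,\bar\alpha>0$ with the following property. On every sufficiently large sample, and however the steps are chosen from $(0,\bar\alpha]$, some weak learner with edge $r$ keeps the error at least $\epsilon$ in every iteration.*

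**Proof:** We construct a candidate potential, turn its failure into a loop, and then follow the loop with $\pm1$ valued hypotheses.

*The candidate.* Call a piecewise $C^1$ path $v(s)$ in $\mathbb R^n$ *neutral* if $D(v)\cdot v'=0$. The reverse of a neutral path is neutral. Given a path $b(s)$, $0\le s\le1$, the path $b+c\mathbf 1$ is neutral exactly when

$$c'=-D(b+c\mathbf 1)\cdot b'. \tag{1}$$

Since $|c'|\le\|b'\|_\infty$, this equation has a unique solution on $[0,1]$ for each $c(0)$. The equation is scalar and $D$ is $C^1$, so $c(1)$ has a positive derivative with respect to $c(0)$.

For $v\in\mathbb R^n$, take $b(s)=(1-s)v$ and $c(0)=0$, and define $\Psi(v)=c(1)$. Thus a neutral path joins $v$ to $\Psi(v)\mathbf 1$. The function $\Psi$ is $C^1$, and $\Psi(0)=0$. Adding a multiple of $\mathbf 1$ to $v$ has the same effect as changing $c(0)$, so $\nabla\Psi\cdot\mathbf 1>0$.

Suppose that for every $n$, $\Psi$ is constant along every neutral path that starts in $\{\Psi\ge0\}$. At a point $v$ of this set, each vector orthogonal to $D(v)$ is the initial velocity of a neutral path, by (1). Hence $\nabla\Psi(v)=(\nabla\Psi(v)\cdot\mathbf 1)D(v)$, and $\Phi=-\Psi$ satisfies Definition 3. This contradicts the hypothesis.

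*The loop.* So for some $n$ a neutral path joins points $v,\tilde v$ with $\Psi(v)\ge0$ and $\Psi(\tilde v)\ne\Psi(v)$. Attach the paths that define these two values, and reverse the result if necessary. This gives a neutral path $\gamma$ from $c_1\mathbf 1$ to $c_0\mathbf 1$, where $c_1\ge0$ and $c_0<c_1$.

Now solve $c'=\rho-D(\gamma+c\mathbf 1)\cdot\gamma'$ with $c(0)=0$. For $\rho=0$ the solution is zero, so for a small $\rho>0$ it satisfies $c(1)<c_1-c_0$. The path $v=\gamma+c\mathbf 1$ has $D(v)\cdot v'=\rho$ and ends on the diagonal below its starting point. Close it by moving in the direction $\mathbf 1$, for which $D\cdot\mathbf 1=1$.

Travel from $0$ to $c_1\mathbf 1$ along the diagonal, and then repeat this loop forever. Slow the path down, average it over a short moving window to round its corners, and translate it to start at $0$. By the continuity of $D$, the last two operations cost arbitrarily little in the lower bound on $D\cdot v'$. We obtain an $r>0$ and a bounded path $v(s)$, $s\ge0$, with bounded second derivative, such that

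$$v(0)=0,\qquad\|v'\|_\infty\le\tfrac12,\qquad D(v)\cdot v'\ge4r .$$

*The weak learner.* Set aside between $\epsilon m$ and $\epsilon m+n$ examples, and split the rest into $n$ groups of equal size $N$. The weak learner errs on the examples set aside exactly when their common margin exceeds $-1$. If $\bar\alpha<1$, that margin stays in $(-2,0]$, so the error is always at least $\epsilon$.

Let $s$ be the sum of the steps so far. Put $\zeta_j=v_j'(s)+r$ if the mean margin of group $j$ is below $v_j(s)$, and $\zeta_j=v_j'(s)-r$ otherwise. In group $j$, the weak learner is correct on exactly the $\lfloor N(1+\zeta_j)/2\rfloor$ examples with the lowest margins.

The margins within a group then never differ by more than $2\bar\alpha$. A step $\alpha$ changes the difference between the group mean and $v_j(s)$ by $\alpha(\pm r+O(\bar\alpha+1/N))$, with the sign pointing towards zero. So for small $\bar\alpha$ and large $N$, all margins in group $j$ stay within $O(\bar\alpha)$ of $v_j(s)$.

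By smoothness, each member of group $j$ has probability $(1+O(\bar\alpha+\epsilon+1/N))D_j(v(s))/N$. The examples set aside have total probability $O(\epsilon+1/N)$. The edge is therefore at least

$$D(v)\cdot v'-r-O(\bar\alpha+\epsilon+1/N).$$

The constants depend only on the rule and the path. So the edge is at least $r$ once $\bar\alpha$ and $\epsilon$ are small and $m$ is large. ∎

There is a convenient test with $n=3$. For a gradient rule, $\Phi$ decreases along every ray from the origin into the positive orthant, so $D$ is normal to the level surfaces throughout that orthant. These surfaces are locally graphs $v_3=f(v_1,v_2)$ with $\partial_jf=-D_j/D_3$. Equality of the mixed partial derivatives of $f$ gives $D\cdot\operatorname{curl}D=0$. One positive vector at which this fails is enough to invoke Theorem 1.

The AdaBoost and LogitBoost rules each boost with small constant steps. Their average does not.

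**Corollary 1** *The rule that averages the AdaBoost and LogitBoost distributions can be stalled as in Theorem 1.*

**Proof:** Let $\ell(u)=1/(1+e^u)$, $B=(\ell(v_j))_j$ and $W=\sum_j\ell(v_j)$. Let $A=-\nabla\ln\sum_je^{-v_j}$ be AdaBoost's distribution. Then $D=\frac12(A+B/W)$. Both $A$ and $B$ are gradients, so

$$D\cdot\operatorname{curl}D=-\det(A,\nabla W,B)/(4W^2).$$

Up to nonzero factors, the three vectors list the values of $\ell/(1-\ell)$, $\ell(1-\ell)$ and $\ell$ at $v_1,v_2,v_3$. These functions are linearly independent on $(0,\infty)$, so the determinant is nonzero at some positive $v$. ∎

Rescaling the margins by their spread, however mildly, is also fatal.

**Corollary 2** *Let $g$ be positive, $C^1$ and not constant on $[0,\infty)$. The rule $w(u,\mu)=\exp(-\lambda u)$ with $\lambda=g(\operatorname{Var}\mu)$ can be stalled as in Theorem 1.*

**Proof:** For fixed $\lambda$ the distribution is a gradient, so $\operatorname{curl}D=\nabla\lambda\times\partial_\lambda D$. Both factors are orthogonal to $\mathbf 1$, and $D\cdot\mathbf 1=1$. Hence $D\cdot\operatorname{curl}D\ne0$ unless the factors are parallel. Take $v=(c-b,c,c+b)$ with $c>b>0$ and $g'(2b^2/3)\ne0$. Then $\nabla\lambda$ is a nonzero multiple of $(-1,0,1)$. The middle coordinate of $\partial_\lambda D$ is $D_2(D\cdot v-c)$, which is negative. ∎

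## 5 Dynamic Potentials That Boost

We now find the worst case for a dynamic potential. For a margin distribution $\mu$ and $\beta\ge0$, let

$$Q_\beta(\tau,\mu)=\min_{a\in I(\tau)}\int(q_a-a\beta w)\,d\mu,\qquad Q=Q_0 .$$

We will see that $Q_\beta$ is the rate of change of the total potential when the edge is $(1+\beta)r$. It is concave in $\mu$ and decreasing in $\beta$.

For $0\le\epsilon<1$, let $\Omega=\{(\tau,z):\epsilon\,p(\tau,0)<z<P\}$, and on $\Omega$ define

$$F_\epsilon(\tau,z)=\sup\Big\{Q(\tau,\mu):\ \int p(\tau,u)\,d\mu(u)=z,\ \ \mu(-\infty,0]\ge\epsilon\Big\}.$$

With a fixed schedule of steps, $F_0(\tau,\cdot)$ is just the upper concave envelope of the plane curve $u\mapsto(p,q_a)$.

**Lemma 1**

1. *Let $(\tau',z')\in\Omega$ and $y<F_\epsilon(\tau',z')$. For $(\tau,z)$ near $(\tau',z')$ there are distributions $\nu$ on a fixed finite set, with masses Lipschitz in $(\tau,z)$, such that $\int p\,d\nu=z$, $\nu(-\infty,0)>\epsilon$ and $Q(\tau,\nu)>y$.*
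2. *$F_\epsilon$ is finite, lower semicontinuous and concave in $z$. It is Lipschitz in $z$, uniformly on compact subsets of $\Omega$.*
3. *If $P=1$, then $F_\epsilon(\tau,z)\ge0$ for $z>\epsilon$. For either value of $P$, $F_0(\tau,z)\ge-Cz$ for small $z$ on compact time intervals.*

**Proof:** Some distribution has mean potential $z'$ and mass above $\epsilon$ on $(-\infty,0)$. If $z'>p(\tau',0)$, use one atom. Otherwise put mass slightly above $\epsilon$ slightly to the left of zero, and place one more atom to make the mean correct.

Take a $\mu$ in the supremum with $Q>y$. Mix in a little of the distribution just described, and then move any atom at zero slightly to the left. Fix two more atoms whose potentials lie on either side of $z'$. Mixing in a small mass at one of them makes the mean potential exactly $z$ at time $\tau$. This mass is Lipschitz in $(\tau,z)$, which proves part 1.

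Part 1 gives lower semicontinuity, and hence local lower bounds. Definition 4 gives $F_\epsilon\le C(1+z)$. Mixing distributions gives concavity, and a bounded concave function is Lipschitz away from the ends of its interval. This proves part 2.

Suppose $u\to+\infty$, or $P=1$ and $u\to-\infty$. Then $p$ tends to a limit that does not depend on $\tau$, so its difference quotients tend to zero. The derivatives up to order three are bounded there, so $q_a\to0$. For $P=1$, two distant atoms with masses near $z$ and $1-z$ now show that $F_\epsilon\ge0$. For either $P$, single atoms show that $\liminf_{z\to0}F_0\ge0$, and concavity gives the last claim. ∎

Let $\varphi_\epsilon$ be the absolutely continuous solution of

$$\varphi'=F_\epsilon(\tau,\varphi),\qquad\varphi(0)=p(0,0). \tag{2}$$

By Lemma 1 it exists and is unique while it stays in $\Omega$. It cannot blow up, since $F_\epsilon\le C(1+z)$. If it reaches the upper boundary $P=1$, we set it equal to $1$ from then on. Let $T_\epsilon<H$ be the time at which it reaches the lower boundary $\epsilon\,p(\tau,0)$, and put $T_\epsilon=\infty$ if there is no such time. Part 3 of the lemma shows that $T_0=\infty$.

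**Theorem 2** *The following hold for every dynamic potential.*

1. *For $0<s<H$, the largest error that a weak learner with edge $r$ can produce after $\lfloor s/r^2\rfloor$ iterations converges, as $r\to0$, to*
$$\operatorname{err}(s)=\min\{1,\ \varphi_0(s)/p(s,0)\}.$$
2. *Let $0<\epsilon<1/2$ and $s<\min(T_\epsilon,H)$. For all small $r$, some weak learner with edge $r$ keeps the error above $\epsilon$ throughout the first $s/r^2$ iterations.*
3. *Let $T_\epsilon<\infty$ and $\epsilon'>\epsilon$. For all small $r$ and every weak learner with edge $r$, the error falls below $\epsilon'$ within $T_\epsilon/r^2$ iterations.*

Suppose $H=\infty$. By parts 2 and 3, the potential reaches every accuracy in $O(1/r^2)$ iterations if and only if $T_\epsilon$ is finite for every $\epsilon\in(0,1/2)$. These parts also show that $T_\epsilon$ is monotone on this range. Hence for all but countably many such $\epsilon$, the worst-case number of iterations, multiplied by $r^2$, converges to $T_\epsilon$.

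**Proof of the upper bounds:** We first compute one step, assuming that $\Phi_t$ is bounded. Each example has $p\le m\Phi_t\le\mathrm{poly}(1/r)$. Taking $\eta$ small in Definition 4 bounds the derivatives by $O(r^{-1/2}(1+p))$. This bound persists along a step of length $O(r)$, because $1+p$ cannot double along such a step. For $\sigma=\pm1$, Taylor's theorem gives

$$p(\tau+r^2,u+ar\sigma)=p-ar\sigma w+r^2\big(\partial_\tau p+\tfrac12a^2\partial_u^2p\big)+O\big(r^{5/2}(1+p)\big).$$

Average over the sample and minimize over $a$. If the edge is $(1+\beta)r$, then

$$\Phi_{t+1}-\Phi_t=r^2Q_\beta(\tau_t,\mu_t)+o(r^2). \tag{3}$$

Suppose that $\varphi=\varphi_\epsilon$ stays in $\Omega$ on $[0,s]$ and that the error is at least $\epsilon$ until time $s$. Let $k(\tau)$ be the right derivative of $F_\epsilon(\tau,\cdot)$ at $\varphi(\tau)$. It is measurable and bounded. By concavity, for almost every $\tau$,

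$$Q(\tau,\mu)\le\varphi'(\tau)+k(\tau)\Big(\int p\,d\mu-\varphi(\tau)\Big)\quad\text{whenever }\mu(-\infty,0]\ge\epsilon. \tag{4}$$

Apply (4) to $\mu_t$ and integrate over $[\tau_t,\tau_{t+1}]$. On this interval $Q(\tau,\mu_t)$, $\int p\,d\mu_t$ and $\varphi$ each vary by $o(1)$. Writing $d_t=\Phi_t-\varphi(\tau_t)$ and using (3), we get

$$d_{t+1}\le\Big(1+\int_{\tau_t}^{\tau_{t+1}}k\Big)d_t+o(r^2)$$

as long as $d_t\le1$. Since $d_0=0$, it follows that $d_t\le o(1)$ until time $s$. The error is at most $\Phi_t/p(\tau_t,0)$, so at time $s$ it is at most $\varphi(s)/p(s,0)+o(1)$.

With $\epsilon=0$ this is the upper bound in part 1, which is trivial if $\varphi_0$ has reached $P=1$. For part 3, choose $s<T_\epsilon$ with $\varphi_\epsilon(s)<\epsilon'p(s,0)$. Either the error falls below $\epsilon$ by time $s$, or it is below $\epsilon'$ at time $s$. ∎

The lower bounds rest on the next lemma. It says that the weak learner can realize any motion of the margins that respects (3), including instantaneous jumps.

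Call a family of distributions $\nu_\tau$, $0\le\tau\le s$, a *plan* if:

- the $\nu_\tau$ are supported on one finite set;
- their masses are Lipschitz in $\tau$ between finitely many jumps, which may also occur at $0$ and at $s$;
- $\psi(\tau)=\int p(\tau,u)\,d\nu_\tau(u)$ is continuous and piecewise $C^1$, and $\psi'\le Q(\tau,\nu_\tau)$ away from the jumps and corners.

**Lemma 2** *Fix a plan. Suppose that after $O(1/r)$ iterations the margins have distribution $\nu_0$, up to $O(r)$ in location and $O(1/m)$ in mass. Then a weak learner with edge $r$ can continue so that the error is at least $\inf_\tau\nu_\tau(-\infty,0)-o(1)$ until iteration $\lfloor s/r^2\rfloor$, and at least $\nu_s(-\infty,0)-o(1)$ at that iteration.*

**Proof:** At each jump or corner, replace the plan by linear interpolation of its masses over a time window of length $\sqrt r$. Call the result $\tilde\nu$. Its mean potential is $\psi+o(1)$, and its masses change by $O(r^{3/2})$ per iteration.

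Assign to each example a target atom $b_i$, so that the targets have distribution $\tilde\nu_{\tau_t}$ up to $O(1/m)$. This requires reassigning an $O(r^{3/2})$ fraction of the examples per iteration. Let $\xi_i=u_{i,t}-b_i$.

Outside the windows, define $\beta\ge0$ by $Q_\beta(\tau_t,\nu_{\tau_t})=\psi'(\tau_t)$. Inside them put $\beta=0$. These values are bounded. The weak learner sorts the examples by increasing $\xi_i$. It is correct on the shortest initial segment that gives edge at least $(1+\beta)r$, and wrong elsewhere. Write $\sigma_i=y_ih(x_i)$.

*The margins stay bounded.* Let the atoms lie in $[-R,R]$. If $u_i-u_j>2R$, then $\xi_i>\xi_j$, so this gap does not grow. Thus any two margins differ by at most $2R+O(r)$.

Put $d_t=\Phi_t-\psi(\tau_t)$, and consider the iterations before $|d_t|$ first exceeds a small fixed constant. During them $\Phi_t$ lies in a compact subset of $(0,P)$, so all margins lie in a fixed bounded interval. Each example therefore has probability $\Theta(1/m)$. It follows that the edge is $(1+\beta)r+O(r^2)$, and that $|\mathbf E_S\sigma|\le1-c$ for a constant $c>0$.

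*The $\xi_i$ cluster.* Let $\theta$ be the value of $\xi$ at the end of the initial segment. The numbers $\xi_i-\theta$ and $\sigma_i-\mathbf E_S\sigma$ have opposite signs. Since the $\xi_i$ are bounded,

$$\operatorname{Cov}(\xi,\sigma)=\mathbf E_S\big[(\xi-\theta)(\sigma-\mathbf E_S\sigma)\big]\le-c\,\mathbf E_S|\xi-\theta|\le-c'\operatorname{Var}\xi .$$

The step has size $\Theta(r)$. Including the reassignments, the variance $V_t$ of $\xi$ therefore satisfies

$$V_{t+1}\le(1-c''r)V_t+O(r^{3/2}).$$

It starts at $o(1)$, so it remains $o(1)$.

*The cluster stays at zero.* Let $\bar\xi=\mathbf E_S\xi$. We have $\Phi_t=\int p(\tau_t,b+\bar\xi)\,d\tilde\nu_{\tau_t}(b)+o(1)$. Since $w$ is bounded below on bounded sets, $|\bar\xi|=O(|d_t|)+o(1)$. Outside the windows, (3) now gives

$$\Phi_{t+1}-\Phi_t=r^2\big(\psi'(\tau_t)+O(|d_t|)+o(1)\big).$$

The windows change $d_t$ by $O(\sqrt r)$ in total. Gronwall's inequality gives $d_t=o(1)$, so the fixed constant is never exceeded. Hence $\mathbf E_S\xi^2=o(1)$ uniformly in $t$.

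The negative atoms are bounded away from zero. So the examples with a negative target and a positive margin make up an $o(1)$ fraction of the sample. ∎

**Proof of the lower bounds in Theorem 2:** Take $\epsilon=0$ for part 1. We construct a plan.

*The start.* For part 1, let $\nu_0$ be the point mass at zero. For part 2, fix $f\in(\epsilon,1/2)$ and a small $b>0$. The weak learner errs on the same $\lceil fm\rceil$ examples, and on no others, until the margins reach $-b$ and $b$. This takes $O(1/r)$ iterations, and the edges are at least $1-2f-O(b)-o(1)>r$. Let $\nu_0$ have mass $f$ at $-b$ and mass $1-f$ at $b$. Its mean potential $\psi(0)$ is $p(0,0)+O(b)$.

*The curve $\psi$.* First suppose that $\varphi=\varphi_\epsilon$ stays in $\Omega$ on $[0,s]$. Take a compact tube $|z-\varphi(\tau)|\le\rho$ inside $\Omega$. By lower semicontinuity, $F_\epsilon$ is the increasing limit on this tube of Lipschitz functions $g_n<F_\epsilon$. Let $\delta_n(\tau)$ be the maximum of $F_\epsilon-g_n$ over the section at time $\tau$. By Dini's theorem $\delta_n(\tau)\to0$, and so $\int_0^s\delta_n\to0$.

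Let $\psi$ solve $\psi'=g_n(\tau,\psi)$. If $L$ is a Lipschitz constant for $F_\epsilon$ in $z$, then

$$|\psi-\varphi|\le e^{Ls}\Big(|\psi(0)-\varphi(0)|+\int_0^s\delta_n\Big).$$

For small $b$ and large $n$, the curve $\psi$ stays in the tube, is as close to $\varphi$ as we wish, and satisfies $\psi'<F_\epsilon(\tau,\psi)$.

If instead $\varphi$ reaches $P=1$ by time $s$, use this construction until $\psi$ is close to $1$. Then continue with a negative slope so small that $\psi$ stays above $\max(\epsilon,p(s,0))$. Part 3 of Lemma 1 again gives $\psi'<F_\epsilon(\tau,\psi)$.

*The distributions.* At each point $(\tau,\psi(\tau))$, apply part 1 of Lemma 1 with $y$ strictly between the one-sided derivatives of $\psi$ and $F_\epsilon$. By compactness, $[0,s]$ splits into finitely many intervals, each covered by one of the resulting families. Together with $\nu_0$ they form a plan with mean potential $\psi$ and $\inf_\tau\nu_\tau(-\infty,0)>\epsilon$. Lemma 2 now proves part 2.

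For part 1, take any $f\in(0,1)$ with $f<\psi(s)/p(s,0)$. Lemma 1, with $f$ in place of $\epsilon$, provides a distribution with mean potential $\psi(s)$ and mass above $f$ on $(-\infty,0)$. End the plan with a jump to it. By Lemma 2 the final error is at least $f-o(1)$, and $f$ can be taken arbitrarily close to $\operatorname{err}(s)$. ∎

## 6 Some Dynamic Potentials

We first explain why the moving sigmoid of [7, 8] succeeds where the fixed sigmoids of [6] fail.

**Corollary 3** *Let $p$ be a bounded dynamic potential, so that $P=1$, and let $0<\epsilon<\min(p(0,0),1/2)$. Then $T_\epsilon=\infty$, however the potential and the steps vary.*

**Proof:** By part 3 of Lemma 1, $\varphi_\epsilon$ never falls below $p(0,0)$. This value exceeds $\epsilon\,p(\tau,0)$. ∎

So the target error must be built into the starting value of a bounded potential. The DOOM II potential $\frac12(1-\tanh(\lambda(\tau)u))$ [5] starts at $1/2$. No smooth schedule for $\lambda$ lets it guarantee any fixed error below $1/2$ in $O(1/r^2)$ iterations.

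The corollary is tight. Let $Z$ be standard normal, and take $a=1$, a finite $H$ and a small $b>0$. The boost-by-majority potential

$$p(\tau,u)=\Pr\big[u+(H-\tau)+Z\sqrt{H-\tau}\le b\big]$$

has $q_1=0$, so $\varphi_\epsilon$ is constant. As $\tau\to H$ we have $p(\tau,0)\to1$, and so $\operatorname{err}(\tau)\to p(0,0)$. Letting $b\to0$ recovers Freund's error $\Pr[Z>\sqrt H]$.

Unbounded potentials behave differently.

**Corollary 4**

1. *Let $p=e^{-\lambda(\tau)u}$, with $\lambda$ positive, $C^3$ and nonincreasing, and let the steps follow a schedule $a(\tau)$. Then*
$$\operatorname{err}(s)=\min\Big\{1,\ \exp\Big(-\lambda(s)\int_0^s\big(a-\tfrac12\lambda a^2\big)d\tau\Big)\Big\}.$$
2. *Let $p=\ln(1+e^{\theta\tau-u})$ with $0\le\theta\le\frac12$, and let $a=1$. Then $\operatorname{err}(s)=\ln2/\ln(1+e^{\theta s})$.*

**Proof:** In the first case $q_a=(\lambda'/\lambda)\,p\ln p-(a\lambda-\frac12a^2\lambda^2)p$. This is concave in $p$, so it equals its envelope. Equation (2) becomes $(\lambda^{-1}\ln\varphi)'=-a+\frac12\lambda a^2$.

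In the second case $q_1=(\theta-\frac12)w-\frac12w^2$, which is bounded and nonpositive. A tiny mass far to the left, with the remainder far to the right, gives any mean potential with $Q$ near zero. So $F_0=0$ and $\varphi_0=\ln2$. ∎

The case $\theta=0$ is LogitBoost's potential. If it is run with step $r$ for a preset $s/r^2$ iterations, it can end with nearly every example misclassified, because the weak learner stores the potential in a few examples and releases it at the end. Sliding the potential, as SmoothBoost [18] slides its weights, prevents this.

The case $\lambda=a=1$ is AdaBoost's potential, with $\operatorname{err}(s)=e^{-s/2}$ at every $s$. Boost-by-majority is better by a factor of about $\sqrt{2\pi s}$, but only near the one time for which it was designed. Our last result shows that, with equal steps, no potential retains any part of this advantage at all times. Stopping times are used for a similar purpose by Harvey *et al.* [19], for prediction with two experts.

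**Corollary 5** *Let $a=1$ and $H=\infty$. Every dynamic potential satisfies $\limsup_{s\to\infty}e^{s/2}\operatorname{err}(s)\ge1$.*

**Proof:** Suppose not. Then $\varphi=\varphi_0$ stays in $\Omega$. Applying (4) to single atoms gives $q_1\le\varphi'+k(p-\varphi)$ for all $u$. Put

$$M(\tau,u)=e^{-\int_0^\tau k}\big(p(\tau,u)-\varphi(\tau)\big),\qquad A(\tau)=e^{-\int_0^\tau k}\varphi(\tau).$$

Letting $u\to\infty$ in the inequality gives $\varphi'\ge k\varphi$, so $A$ is nondecreasing. We also have $M\ge-A$ and $M(0,0)=0$. For large $\tau$ we have $M(\tau,0)=A(\tau)(1/\operatorname{err}(\tau)-1)$. So there is a $c<1$ such that

$$M(\tau,u)\ge A(\tau)e^{\tau/2}/c\qquad\text{for }u\le0\text{ and all large }\tau.$$

Let $X$ be Brownian motion with unit drift, started at zero. By Itô's formula, $M(\tau,X_\tau)$ is a local supermartingale. It is bounded below on bounded time intervals, so its expectation at any bounded stopping time is at most zero.

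Fix $K>1$ and a large $s$, and let $\zeta$ be the first zero of $X$ after time $s$. Let $\mathbf W$ be the law of Brownian motion without drift. The density of the law of $X$ with respect to $\mathbf W$ at time $\zeta$ is $e^{X_\zeta-\zeta/2}=e^{-\zeta/2}$. Hence $\mathbf E[e^{\zeta/2};B]=\mathbf W(B)$ for every event $B$ that is determined by time $\zeta$ and on which $\zeta$ is bounded.

First stop at $s$ if $X_s\ge0$, and at $\min(\zeta,2Ks)$ otherwise. In the second case $M\ge0$ at the stopping time. Thus

$$A(Ks)\,\mathbf W(X_s<0,\ Ks\le\zeta\le2Ks)\le A(s).$$

By scaling, this probability is a positive number that depends only on $K$. So $A(Ks)/A(s)$ stays bounded as $s\to\infty$.

Next stop at $s$ if $|X_s|>s/2$, and at $\min(\zeta,Ks)$ otherwise. This gives

$$\frac{A(s)}c\,\mathbf W\big(|X_s|\le s/2,\ \zeta\le Ks\big)\le A(s)+A(Ks)\Pr\big[|X_s|\le s/2\big].$$

The last probability is at most $e^{-s/8}$. Divide by $A(s)$ and let $s\to\infty$. We find that Brownian motion without drift has a zero in $[1,K]$ with probability at most $c$. This is false for large $K$. ∎

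## 7 Conclusions

Gradient descent began as an interpretation of AdaBoost and a recipe for new algorithms. Among smooth rules that depend only on the margins and take small steps, it is the only way to boost. For a potential that changes with time, equation (2) gives the exact worst case at small edges.

The equation also shows what variation in time can buy. A bounded potential gains nothing in accuracy beyond its starting value. With equal steps, a gain over AdaBoost's bound is available at a chosen stopping time, but not at all times.

Several cases remain open. Theorem 2 lets $r$ tend to zero with the potential fixed, so it does not decide what happens in runs much longer than $1/r^2$ iterations. It also excludes steps much larger than $r$, and clocks that adapt to the observed edges, such as BrownBoost's [8]. Finally, we have treated dependence on the whole margin distribution and dependence on time separately. We do not know an exact formula for rules that have both.
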